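\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}

\title{Suitably Wide Gaussian-Smoothed ReLU Networks of Any Depth\\
Have No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian smoothing is used in deep learning in the hope that it removes poor local minima. We prove that it removes all of them when it is applied to the output of a suitably wide, fully connected ReLU network, viewed as a function of the weights. This holds at every depth, for every positive smoothing radius, for all labels, and for every convex loss without regularization. With $N$ distinct inputs and $c$ outputs, it is enough that the inputs have distinct norms and that the last hidden layer has $(c+1)N$ neurons. The condition on the norms can be dropped if the layers widen fast enough. We also treat a closed-form network in which each layer normalizes its input and applies the smoothed ReLU. For arbitrary distinct inputs, it has no spurious local minimum once every hidden layer has $4cN^2$ neurons. In each case the map from weights to training outputs is open. By contrast, ordinary networks with ReLU or the usual smooth activations can have spurious local minima at arbitrarily large widths. The proofs rest on a maximum principle for the set of weights that produce given outputs. The results concern the landscape, and we do not prove convergence of a training algorithm.
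\end{abstract}

\section{Introduction}
\label{sec:intro}

Training a neural network means minimizing a loss that is convex in the outputs but not in the weights. A local minimum that is not global is called \emph{spurious}. Adding neurons does not eliminate such points: for the usual activation functions they occur at every depth, however wide the network is \cite{DLS}.

Gaussian smoothing is a standard remedy. For $g:\R^d\to\R$ and $\sigma>0$, put
\begin{equation}
g_\sigma(w)=\pi^{-d/2}\int_{\R^d}g(w+\sigma u)e^{-\|u\|^2}\,du=\E\,g(w+\sigma u),
\end{equation}
where $u$ has independent $\mathcal N(0,\frac12)$ entries. Starnes and Webster \cite{SW} combine this operation with SGD and Adam, and they derive networks whose activation is
\begin{equation}
\relu_\sigma(t)=\frac t2\Big(1+\erf\frac t\sigma\Big)+\frac{\sigma}{2\sqrt\pi}\,e^{-t^2/\sigma^2}.
\end{equation}
Their motivation is to avoid poor local minima. Their convergence theorems, however, bound gradients, and their global result assumes that enough smoothing makes the objective convex. This leaves open whether smoothing removes the spurious local minima of a deep network. We answer this question for two smoothed networks.

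Throughout, $x_1,\dots,x_N\in\R^{m_0}$ are distinct and $N\geq2$. There are $L\geq1$ hidden layers, of widths $m_1,\dots,m_L$, and $c$ outputs. We write
\[
n=cN,\qquad d_l=m_{l-1}+1,\qquad \tilde z=(z,1),\qquad \hat z=\tilde z/\|\tilde z\|.
\]
The weights are $\theta=(W_1,\dots,W_L,A)$, with $W_l\in\R^{m_l\times d_l}$ and $A\in\R^{c\times m_L}$. The last column of $W_l$ holds the biases.

The \emph{exactly smoothed network} is the Gaussian smoothing, in all of $\theta$, of the output of the ordinary ReLU network. Its output at $z_0=x$ is $A\,\E z_L$, where
\begin{equation}
\label{eq:exact}
\zeta_l=(W_l+\sigma U_l)\tilde z_{l-1},\qquad z_l=\relu(\zeta_l),
\end{equation}
and the $U_l$ have independent $\mathcal N(0,\frac12)$ entries.

The \emph{explicitly smoothed network} smooths each layer separately, so it can be evaluated in closed form. Its output is $Az_L$, where
\begin{equation}
\label{eq:explicit}
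\zeta_l=W_l\hat z_{l-1},\qquad z_l=\relu_\sigma(\zeta_l).
\end{equation}
This is the feedforward architecture of \cite{SW} with the input of each layer normalized. The normalization makes $\relu_\sigma(v\cdot\hat z)$ the Gaussian smoothing of $\relu(v\cdot\hat z)$ in the weights $v$.

Our contributions, for every $\sigma>0$ and every convex loss, are as follows.
\begin{itemize}
\item The exactly smoothed network has no spurious local minimum if the inputs have distinct norms and $m_L\geq(c+1)N$. The same holds for arbitrary distinct inputs if the layers widen fast enough (Section~\ref{sec:exact}).
\item The explicitly smoothed network has no spurious local minimum if all hidden widths are at least $4cN^2$. This bound does not depend on the depth, the input dimension, $\sigma$, or the separation of the data (Section~\ref{sec:explicit}).
\item The main tool is a maximum principle that removes degeneracies from an interior layer while keeping all training outputs fixed (Section~\ref{sec:interior}).
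\end{itemize}
Section~\ref{sec:limits} gives counterexamples with the squared loss and one hidden layer. They show that a width of order $N$ is necessary, and that softplus or GELU cannot replace $\relu_\sigma$.

\begin{rem}
We study the loss of the smoothed network. For the squared loss, this differs from the smoothed loss by a variance term. The objective of \cite{SW} contains regularizers of a similar kind. Our theorems do not cover these additional terms.
\end{rem}

\subsection{Related Works}

Analyses of optimization by Gaussian smoothing typically either assume that the smoothed landscapes are favorable \cite{HLS} or conclude stationarity \cite{IWIT}. Closed-form smoothing of networks goes back to Mobahi \cite{Mob}, on which \cite{SW} builds.

Spurious local minima are absent in deep linear networks \cite{Kaw,LvB} and in wide shallow quadratic networks \cite{SJL}. They are present in ReLU networks \cite{SS,YSJ}. Ding, Li and Sun \cite{DLS} construct them at every depth and at arbitrarily large widths, for generic inputs and a large class of smooth activations.

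Positive results for nonlinear networks therefore take weaker forms. Nguyen and Hein \cite{NH} treat critical points satisfying rank and nondegeneracy conditions. Nouiehed and Razaviyayn \cite{NR} use local openness, which we also adopt, and verify it at full-rank weights of pyramidal networks. The works \cite{VBB,LDS} exclude bad valleys and basins, but not flat local minima. All spurious minima can be removed by a designed regularizer, combined with an added exponential neuron \cite{LSLS} or with squared ReLU units \cite{LSS}. The recent work \cite{ZBGL} uses skip connections in a planar teacher--student model. We know of no published theorem that excludes all spurious local minima of a deep nonlinear real network, for all labels and any number of samples, without a regularizer.

The closest idea is that of Panigrahy, Sachdeva and Zhang \cite{PSZ}. They apply Earnshaw's theorem to a shallow teacher--student problem, using an activation designed to make the interaction between neurons an approximate eigenfunction of the Laplacian. We also use the trace of a Hessian, but our differential equations come from smoothing, hold for arbitrary data, and reach the interior layers. The role of the Hessian of a single neuron goes back to Fukumizu and Amari \cite{FA}; see also \cite{DLS2}. The penalty argument in Lemma~\ref{lem:penalty} is classical \cite{McS}. The first step in the proof of Proposition~\ref{prop:interior} adapts the generic reductions of Northcott and Rees \cite{NoR}.

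\section{Background and preliminaries}
\label{sec:background}

This section applies to both networks, and its proofs are in Appendix~\ref{app:background}. A superscript $i$ marks quantities computed from $x_i$. In the explicit network, expectations are trivial and laws are point masses. Norms of matrices are Frobenius norms.

Let $v_j$ be the $j$th row of $W_L$, and let $a_j$ be the $j$th column of $A$. Given $z_{L-1}=z$, a last-layer neuron with weights $v$ has mean output
\[
e_v(z)=\begin{cases}\|\tilde z\|\,\relu_\sigma(v\cdot\hat z)&\text{in the exact network,}\\
\relu_\sigma(v\cdot\hat z)&\text{in the explicit network.}\end{cases}
\]
The matrix of training outputs is therefore
\[
\Phi(\theta)=AH\in\R^{c\times N},\qquad H_{ji}=\E\,e_{v_j}(z^i_{L-1}).
\]
The map $\Phi$ is real analytic. A \emph{fiber} is a level set of $\Phi$.

\begin{defn}
The weights $\theta$ are \emph{regular} if $H$ has rank $N$. The network is \emph{benign} if the regular weights are dense in every fiber.
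\end{defn}

Density in every fiber is much stronger than density in the space of all weights, and it is what excludes spurious minima.

\begin{lem}
\label{lem:open}
If the network is benign, then $\Phi$ is an open map. Consequently, if $\ell:\R^{c\times N}\to\R$ is convex and $\theta$ is a local minimum of $\ell\circ\Phi$, then $\Phi(\theta)$ minimizes $\ell$ on $\R^{c\times N}$.
\end{lem}

For the squared loss, every local minimum thus fits the labels exactly. Stable equilibria of an analytic gradient flow are local minima \cite{AK}, so every equilibrium with positive loss is Lyapunov unstable.

Fibers can be very singular. The next lemma replaces the second-order Lagrange conditions and needs no constraint qualification. Its multipliers may be unbounded.

\begin{lem}
\label{lem:penalty}
Let $\Psi:\R^p\to\R^n$ and $B:\R^p\to\R$ be $C^2$ near $\omega_*$. Suppose that $\omega_*$ is a strict local maximum of $B$ on $\{\Psi=\Psi(\omega_*)\}$. Then there are $\omega_\kappa\to\omega_*$ and $s_\kappa\in\R^n$ such that $V_\kappa=B-s_\kappa\cdot\Psi$ satisfies $\nabla V_\kappa(\omega_\kappa)=0$, and $\nabla^2V_\kappa(\omega_\kappa)$ has at most $n$ positive eigenvalues.
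\end{lem}

Smoothing turns the homogeneity of ReLU into an elliptic equation in the incoming weights of each last-layer neuron.

\begin{lem}
\label{lem:neuron}
\begin{enumerate}[label=(\alph*)]
\item For each $j$ we have $\cL_j\Phi=0$, where
\[
\cL_j=\tfrac{\sigma^2}{2}\Delta_{v_j}+v_j\cdot\nabla_{v_j}-a_j\cdot\nabla_{a_j}.
\]
\item In the exact case, let $T\neq0$ be a finite signed measure on $\R^{m_{L-1}}$ with finite first moment. In the explicit case, let $T\neq0$ be a distribution with finite support. Then $v\mapsto T(e_v)$ is real analytic and not identically zero.
\end{enumerate}
\end{lem}

We use the following facts about globally subanalytic sets \cite{vdDM}. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes. It is stable under Boolean operations, products, projections and closure. Closures, and images under maps with globally subanalytic graphs, do not increase dimension. Every set in the class is a finite union of connected analytic manifolds in the class, called cells.

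Lemmas~\ref{lem:penalty} and~\ref{lem:neuron} allow us to put the last layer in general position without leaving a fiber.

\begin{lem}
\label{lem:last}
Let $\cT\subseteq\R^J$ be a globally subanalytic cone of dimension at most $M$. For each $v\in\R^{d_L}$, let $\lambda_v$ be a linear form on $\R^J$. Suppose that, for each nonzero $\tau\in\cT$, the function $v\mapsto\lambda_v(\tau)$ is real analytic and not identically zero. If $m_L\geq n+M$, then from any $\theta$ there is an arbitrarily small change of $(W_L,A)$ that preserves $\Phi$ and after which
\[
\tau\in\cT,\quad \lambda_{v_1}(\tau)=\dots=\lambda_{v_{m_L}}(\tau)=0\quad\Longrightarrow\quad\tau=0 .
\]
\end{lem}

\begin{coro}
\label{cor:last}
Suppose that $m_L\geq n+N$ and that the laws of $z^i_{L-1}$, $i\in I$, are linearly independent. Then an arbitrarily small change of $(W_L,A)$ preserving $\Phi$ makes the columns of $H$ indexed by $I$ linearly independent.
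\end{coro}

This settles the case $L=1$. In a deep network, the lower layers may merge different inputs, and no change of the last layer can separate them again.

\section{Exactly smoothed networks}
\label{sec:exact}

\begin{thm}
\label{thm:exact}
Let $\sigma>0$. The exactly smoothed network \eqref{eq:exact} is benign in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $m_L\geq(c+1)N$ and, if $L\geq2$, the norms $\|x_i\|$ are distinct.
\item $L\geq2$, $m_l\geq(cN+1)(m_{l-1}+1)$ for $1\leq l<L$, and $m_L\geq m_{L-1}^2$.
\end{enumerate}
In these cases, every local minimum of a convex loss of its outputs is global.
\end{thm}

Case (a) covers almost every choice of inputs and puts no condition on the lower widths. The reason is that the noise in \eqref{eq:exact} scales with the norm of the input to each layer. As a result, the high moments of $z_{L-1}$ determine $\|x\|$, whatever the weights are.

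When norms coincide, inputs really can be merged, for instance by $W_1=0$. In case (b) we work down from the top and make each $W_l$ injective without leaving the fiber, using Section~\ref{sec:interior}. Both proofs are in Appendix~\ref{app:exact}.

\section{Explicitly smoothed networks}
\label{sec:explicit}

The widths in Theorem~\ref{thm:exact}(b) grow exponentially with the depth. For the explicit network, one polynomial bound works at all depths.

\begin{thm}
\label{thm:explicit}
Let $\sigma>0$, and let the inputs be any $N\geq2$ distinct points. Suppose that
\[
m_l\geq2cN^{3/2}\quad(1\leq l<L),\qquad m_L\geq4cN^2 .
\]
Then the explicitly smoothed network \eqref{eq:explicit} is benign. In particular, every local minimum of a convex loss of its outputs is global.
\end{thm}

The proof finds the highest layer that merges two inputs and separates them there. That layer sees only $N$ unit vectors. A rank bound for semidefinite programs lets us replace them by unit vectors in dimension less than $2\sqrt N$, which is why the width does not compound from layer to layer. The details are in Appendix~\ref{app:explicit}.

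\section{A maximum principle for interior layers}
\label{sec:interior}

Fix $\theta$ and a layer $l<L$. Let $P\in\R^{m_l\times q}$ have orthonormal columns, and let $R\in\R^{k\times d_l}$. We replace $W_l$ by
\[
W_l+PYR,\qquad Y\in\R^{q\times k}.
\]
A \emph{test function} on $\R^{m_l}$ is a Borel function of at most linear growth in the exact case, and a real analytic function in the explicit case. Each test function $g$ defines a real analytic map
\[
f_g(Y)=\big(\E\,g(\zeta_l^i)\big)_{i=1}^N\in\R^N .
\]
A \emph{jet} is a linear functional on test functions of the form $T(g)=\sum_\gamma s_\gamma\cdot\partial^\gamma f_g(0)$, where the sum is finite and $s_\gamma\in\R^N$.

Let $G_v(\zeta)$ be the mean of $e_v(z_{L-1})$ when the network is run from $\zeta_l=\zeta$. This is a test function, and it is Lipschitz in the exact case. The $j$th row of $H$ is $f_{G_{v_j}}(Y)$, and $f_{G_v}(Y)$ is jointly analytic in $(v,Y)$.

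\begin{prop}
\label{prop:interior}
Assume the following.
\begin{enumerate}[label=(\roman*)]
\item In the exact case, $R$ is the identity. In the explicit case, $\|R\hat z^i_{l-1}\|=1$ for all $i$.
\item Every nonzero jet $T$ satisfies $T(G_v)\neq0$ for some $v$.
\item $q>nk$ and $m_L\geq n+N+qk$.
\end{enumerate}
Then, for every nonzero $b\in\R^k$, there is an arbitrarily small change of $(Y,W_L,A)$, starting from $Y=0$, that preserves $\Phi$ and has $Yb\neq0$.
\end{prop}

The output is not a sum over the neurons of layer $l$, so the Hessian in $Y$ is not block diagonal, and one equation per neuron is no longer enough. We use one equation for each pair of neurons. These equations have error terms, and the errors are multiplied by the unbounded multipliers of Lemma~\ref{lem:penalty}. We therefore first arrange the last layer so that it controls every test function, uniformly as $Y\to0$. The proof is in Appendix~\ref{app:interior}.

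\section{Limits of the results}
\label{sec:limits}

Throughout this section, $c=1$ and the loss is $\frac12\|\Phi-y\|^2$.

Theorem~\ref{thm:exact} fails if $\sigma=0$, or if the Gaussian is replaced by independent symmetric bounded noise. In those cases $\Phi$ vanishes near any $\theta$ whose last biases are sufficiently negative, although constant labels can be fitted exactly.

Theorem~\ref{thm:explicit} fails without the normalization. Indeed, $\relu_\sigma$ and its first two derivatives are nonzero. For generic inputs with $N>(m_0^2+3m_0)/2$, \cite[Theorem 1]{DLS} then gives labels with a spurious local minimum, at any depth and any widths with $m_L\geq2$.

The next result shows that the width in Theorem~\ref{thm:exact}(a) has the right order in $N$ when $c=1$.

\begin{prop}
\label{prop:width}
Let $L=m_0=1$, $m_1=m\geq2$, and $N=3m+1$. For either network there are inputs with distinct norms, and labels, for which the loss has a spurious local minimum.
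\end{prop}

Smoothness and normalization alone do not give Theorem~\ref{thm:explicit} either.

\begin{prop}
\label{prop:activation}
Let $L=1$ and $m_0=2$. In \eqref{eq:explicit}, replace $\relu_\sigma$ by a real analytic $h$ for which $h$, $th'$, $h''$ and $t^2h''$ are linearly independent. Then there is a finite dataset whose loss has a spurious local minimum at every width $m_1\geq2$. This applies to softplus, sigmoid, $\tanh$, SiLU and GELU.
\end{prop}

The function $h=\relu_\sigma$ avoids this hypothesis because $\frac{\sigma^2}{2}h''+th'=h$. Both propositions are proved in Appendix~\ref{app:limits}.

\section{Conclusions}

Under the stated conditions on widths and inputs, any positive amount of Gaussian smoothing makes the map from the weights of a deep ReLU network to its training outputs open. No convex loss of these outputs then has a spurious local minimum.

The argument is qualitative. It does not bound the time needed to leave a degenerate saddle point, and it does not prevent the weights from diverging. It also remains open whether a width linear in $N$ suffices in Theorem~\ref{thm:explicit}, and whether Theorem~\ref{thm:exact}(b) holds with widths independent of the depth.

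\appendix

\section{Proofs of the Background Results}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
Every open neighborhood of $\theta$ contains a regular point of the same fiber. At that point, $A\mapsto AH$ is a linear surjection onto $\R^{c\times N}$. Hence the image of the neighborhood contains a neighborhood of $\Phi(\theta)$. If $\theta$ is a local minimum of $\ell\circ\Phi$, it follows that $\Phi(\theta)$ is a local minimum of $\ell$. By convexity it is a global one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Take a closed ball around $\omega_*$ in which $\omega_*$ is the only maximizer of $B$ on the level set. Let $\omega_\kappa$ maximize $B-\kappa\|\Psi-\Psi(\omega_*)\|^2$ on this ball. Comparison with $\omega_*$ shows that $B(\omega_\kappa)\geq B(\omega_*)$, and that $\Psi(\omega_\kappa)\to\Psi(\omega_*)$ as $\kappa\to\infty$. Thus $\omega_\kappa\to\omega_*$, and $\omega_\kappa$ is interior for large $\kappa$.

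Set $s_\kappa=2\kappa(\Psi(\omega_\kappa)-\Psi(\omega_*))$. The first- and second-order conditions at $\omega_\kappa$ are
\[
\nabla V_\kappa=0,\qquad \nabla^2V_\kappa\preceq2\kappa\,(D\Psi)^\top D\Psi .
\]
The matrix on the right has rank at most $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
(a) Let $g$ be Lipschitz and positively homogeneous of degree one. Then $g_\sigma(v)$ is homogeneous of degree one in $(v,\sigma)$, and $\partial_\sigma g_\sigma=\frac\sigma2\Delta g_\sigma$. Euler's identity gives
\[
\tfrac{\sigma^2}{2}\Delta g_\sigma+v\cdot\nabla g_\sigma=g_\sigma .
\]
The function $v\mapsto\E\,e_v(z^i_{L-1})$ is such a smoothing, with $g(v)=\E\relu(v\cdot\tilde z^i_{L-1})$ or $g(v)=\relu(v\cdot\hat z^i_{L-1})$. The contribution of neuron $j$ to $\Phi$ is linear in $a_j$, so $\cL_j$ annihilates it. The other contributions do not involve $(a_j,v_j)$.

(b) In the explicit case, analyticity is clear. In the exact case, $T(e_v)$ is the Gaussian smoothing of a Lipschitz function of $v$, so it is analytic.

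Suppose that $T(e_v)=0$ for all $v$. Put $T'=\|\tilde z\|T$ in the exact case and $T'=T$ in the explicit case. We have $\relu_\sigma(0)>0$, and $\relu_\sigma''$ is a centered Gaussian density. Hence every even derivative of $\relu_\sigma$ at $0$ is nonzero. Differentiating at $v=0$ shows that $T'$ annihilates every even polynomial in $\hat z$.

In the explicit case, these functions include $Q(z)/(1+\|z\|^2)^p$ for every polynomial $Q$ of degree at most $2p$. For large $p$ they realize any prescribed derivatives, up to a fixed order, on a fixed finite set. Hence $T=0$.

In the exact case, push $T'$ forward to the open upper hemisphere by the injective map $z\mapsto\hat z$, and add its antipodal image. The resulting measure on the sphere annihilates all polynomials, so it is zero. The two open hemispheres are disjoint, so $T=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
We first prove the following claim.

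\medskip\noindent
\emph{Claim. Let $\psi\not\equiv0$ be real analytic on $\R^{d_L}$, and let $I$ be a set of $n+1$ last-layer neurons. Some arbitrarily small change of $\omega=(a_j,v_j)_{j\in I}$ preserves $\Phi$ and makes $\psi(v_j)\neq0$ for some $j\in I$.}
\medskip

Suppose not. Then, in the variables $\omega$, there is a nonempty relatively open subset $Z$ of the fiber on which $\psi(v_j)=0$ for all $j\in I$. Let $\nu(v)$ be the order of vanishing of $\psi$ at $v$. It is finite, and $\nu(v')\leq\nu(v)$ for $v'$ near $v$. Choose $\omega_*\in Z$ minimizing $\sum_{j\in I}\nu(v_j)$. Then each $\nu(v_j)$ equals a constant $\nu_j\geq1$ on $Z$ near $\omega_*$.

Choose a partial derivative $\varphi_j$ of $\psi$, of order $\nu_j-1$, whose gradient does not vanish at the vector $v_j$ of $\omega_*$. Then $\varphi_j(v_j)=0$ on $Z$ near $\omega_*$. Hence $\omega_*$ is a strict local maximum on the fiber of
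\[
B(\omega)=K\sum_{j\in I}\varphi_j(v_j)^2-\|\omega-\omega_*\|^2 .
\]
At $\omega_*$ we have $\nabla B=0$. For large $K$ we also have $\Delta_{v_j}B=2K\|\nabla\varphi_j\|^2-2d_L>0$ there, for all $j\in I$.

Apply Lemma~\ref{lem:penalty} with $\Psi=\Phi$. Since $\nabla V_\kappa(\omega_\kappa)=0$ and $\cL_j\Phi=0$,
\[
\tfrac{\sigma^2}{2}\Delta_{v_j}V_\kappa(\omega_\kappa)=\cL_jV_\kappa(\omega_\kappa)=\cL_jB(\omega_\kappa)\longrightarrow\tfrac{\sigma^2}{2}\Delta_{v_j}B(\omega_*)>0 .
\]
The function $V_\kappa$ is a sum of functions of single neurons, so its Hessian is block diagonal. For large $\kappa$, each of the $n+1$ blocks has a positive eigenvalue. This contradicts Lemma~\ref{lem:penalty} and proves the claim.

Now suppose that $\dim\cT\geq1$, and decompose $\cT$ into cells. Choose a nonzero $\tau$ in each cell of positive dimension, and let $\psi(v)$ be the product of the corresponding functions $\lambda_v(\tau)$. Then $\psi\not\equiv0$, so the claim supplies a neuron $j$ with $\psi(v_j)\neq0$.

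The form $\lambda_{v_j}$ does not vanish identically on any of these connected analytic manifolds. Hence the cone $\cT\cap\ker\lambda_{v_j}$ has smaller dimension than $\cT$. Freeze neuron $j$ and repeat with this cone. At most $M$ steps are needed, and at least $n+1$ neurons are unfrozen before each step. The final cone has dimension at most zero, so it contains no nonzero vector.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:last}]
Apply Lemma~\ref{lem:last} with $\cT=\R^I$ and $\lambda_v(\tau)=\sum_{i\in I}\tau_i\,\E\,e_v(z^i_{L-1})$. Its hypothesis holds by Lemma~\ref{lem:neuron}(b).
\end{proof}

\section{Proof of the Interior Maximum Principle}
\label{app:interior}

\begin{proof}[Proof of Proposition~\ref{prop:interior}]
\emph{Step 1: preparing the last layer.} We show that an arbitrarily small change of $(W_L,A)$ preserving $\Phi$ achieves the following. For all sequences $Y_\kappa\to0$ and $s_\kappa\in\R^N$, with $s_\kappa$ bounded or not,
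\begin{equation}
\label{eq:control}
s_\kappa\cdot f_{G_{v_j}}(Y_\kappa)\to0\ \text{ for all } j
\quad\Longrightarrow\quad
s_\kappa\cdot f_g(Y_\kappa)\to0\ \text{ for every test function } g .
\end{equation}
Note that neither $f_g$ nor $G_v$ depends on $(W_L,A)$.

Let $\cO$ be the ring of real analytic germs at $Y=0$, and let $\mathfrak m$ be its maximal ideal. Let $\cM\subseteq\cO^N$ be the submodule generated by all the $f_g$. Since $\cO$ is Noetherian, there are test functions $g_1,\dots,g_J$ such that every $f_g$ has a representation
\begin{equation}
\label{eq:generators}
f_g=\chi_1f_{g_1}+\dots+\chi_Jf_{g_J},\qquad \chi_1,\dots,\chi_J\in\cO .
\end{equation}
Put
\[
\tau(s,Y)=\big(s\cdot f_{g_1}(Y),\dots,s\cdot f_{g_J}(Y)\big)\in\R^J .
\]
Let $\cT$ be the cone of all finite limits of $\tau(s_\kappa,Y_\kappa)$ with $Y_\kappa\to0$. It is the slice at $Y=0$ of the closure of $\{(Y,\tau(s,Y))\}$, where $s$ ranges over $\R^N$ and $Y$ over a compact cube centered at $0$. Thus $\cT$ is globally subanalytic, of dimension at most $N+qk$.

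Fix $\tau\in\cT$ and a sequence that produces it. By \eqref{eq:generators}, the limit
\begin{equation}
\label{eq:limit}
T_\tau(g)=\lim_\kappa s_\kappa\cdot f_g(Y_\kappa)=\chi_1(0)\tau_1+\dots+\chi_J(0)\tau_J
\end{equation}
exists for every $g$. It is linear in $g$, and it vanishes when $f_g\in\mathfrak m\cM$. By the Artin--Rees lemma, $\cM\cap\mathfrak m^p\cO^N\subseteq\mathfrak m\cM$ for some $p$. Hence $T_\tau(g)$ is a linear function of the derivatives of $f_g$ at $0$ of order less than $p$. In other words, $T_\tau$ is a jet. It is nonzero when $\tau\neq0$, because its values on $g_1,\dots,g_J$ are the coordinates of $\tau$.

For each $v$, fix a representation \eqref{eq:generators} of $f_{G_v}$. The right side of \eqref{eq:limit} then defines a linear form $\lambda_v$ on $\R^J$, with $\lambda_v(\tau)=T_\tau(G_v)$ on $\cT$. For nonzero $\tau\in\cT$, this is analytic in $v$ and, by (ii), not identically zero. By (iii) we may apply Lemma~\ref{lem:last}, and we do so.

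Now assume the left side of \eqref{eq:control}, and suppose that $\tau(s_\kappa,Y_\kappa)$ does not tend to zero. Pass to a subsequence on which its norm is bounded below, and divide $s_\kappa$ by that norm. A further subsequence produces a unit vector $\tau\in\cT$ with $\lambda_{v_j}(\tau)=0$ for all $j$. This is impossible. Hence $\tau(s_\kappa,Y_\kappa)\to0$, and \eqref{eq:generators} gives \eqref{eq:control}.

\medskip
\emph{Step 2: an equation for each pair of neurons.} For $1\leq\alpha,\beta\leq q$, put
\[
\cD_{\alpha\beta}=\sum_{r=1}^k\frac{\partial^2}{\partial Y_{\alpha r}\,\partial Y_{\beta r}} .
\]
Let $P_\alpha$ be the $\alpha$th column of $P$, and let $\partial_\alpha$ denote the derivative along it. Let $g$ be one of the functions $G_{v_j}$.

In the explicit case, $\zeta^i_l=W_l\hat z^i_{l-1}+PYR\hat z^i_{l-1}$. The chain rule and (i) give
\begin{equation}
\label{eq:pair1}
\cD_{\alpha\beta}f_g=f_{\partial_\alpha\partial_\beta g}.
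\end{equation}

In the exact case, write $X=W_l+PY+\sigma U_l$, so that $\zeta_l=X\tilde z_{l-1}$. The function $g$ is Lipschitz and $\zeta_l$ has a density. Hence the derivative of $\E\,g(\zeta_l)$ in $Y_{\alpha r}$ is $\E[(\tilde z_{l-1})_r\,\partial_\alpha g(\zeta_l)]$. We take the second derivative by differentiating the Gaussian density of $X$, which gives
\[
\frac{\sigma^2}{2}\,\frac{\partial^2\,\E\,g(\zeta_l)}{\partial Y_{\alpha r}\,\partial Y_{\beta r}}
=\E\Big[\big(P^\top X-P^\top W_l-Y\big)_{\beta r}\,(\tilde z_{l-1})_r\,\partial_\alpha g(\zeta_l)\Big].
\]
Summing over $r$, we obtain
\begin{equation}
\label{eq:pair2}
\frac{\sigma^2}{2}\,\cD_{\alpha\beta}f_g=f_{g'}-\sum_{r=1}^k(P^\top W_l+Y)_{\beta r}\frac{\partial f_g}{\partial Y_{\alpha r}},
\qquad g'(\zeta)=(P_\beta\cdot\zeta)\,\partial_\alpha g(\zeta).
\end{equation}
Here $g'$, set to zero where the derivative does not exist, is a test function.

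In both cases, $\cD_{\alpha\beta}f_g$ is the map associated with some test function, plus a combination of first derivatives of $f_g$. The coefficients of this combination are bounded near $Y=0$ and do not depend on $g$.

\medskip
\emph{Step 3: counting positive eigenvalues.} Freeze $W_L$ as chosen in Step 1, and let $A_*$ be the output weights after that step. Regard $\Phi=AH(Y)$ as a function of $(Y,A)$. Suppose that $Yb=0$ at every point of the fiber near $(0,A_*)$. Then $(0,A_*)$ is a strict local maximum on the fiber of
\[
B(Y,A)=K\|Yb\|^2-\|Y\|^2-\|A-A_*\|^2,
\]
where we take $K\|b\|^2>k$.

Lemma~\ref{lem:penalty} gives points $(Y_\kappa,A_\kappa)\to(0,A_*)$ and multipliers $S_\kappa\in\R^{c\times N}$, with $V_\kappa=B-\langle S_\kappa,\Phi\rangle$. All derivatives below are taken at these points. Since $\nabla V_\kappa=0$ and $\nabla B\to0$,
\[
S_\kappa H(Y_\kappa)^\top\to0,\qquad \nabla_Y\langle S_\kappa,\Phi\rangle\to0 .
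\]
The first limit says that every row of $S_\kappa$ satisfies the left side of \eqref{eq:control}. Now
\[
\langle S_\kappa,\Phi\rangle=\sum_j a_j\cdot S_\kappa f_{G_{v_j}}(Y).
\]
Apply \eqref{eq:pair1} or \eqref{eq:pair2} to each summand. The test-function terms tend to zero by \eqref{eq:control}, because $A_\kappa$ is bounded. The remaining terms add up to a bounded combination of entries of $\nabla_Y\langle S_\kappa,\Phi\rangle$, so they also tend to zero. Therefore
\[
\cD_{\alpha\beta}V_\kappa\longrightarrow\cD_{\alpha\beta}B=2\big(K\|b\|^2-k\big)\delta_{\alpha\beta}.
\]
In particular, the $q\times q$ matrix $(\cD_{\alpha\beta}V_\kappa)$ is positive definite for large $\kappa$.

Let $\nabla_Y^2V_\kappa$ have eigenvalues $\mu_t$ and orthonormal eigenvectors $X_t\in\R^{q\times k}$. Then
\[
(\cD_{\alpha\beta}V_\kappa)_{\alpha,\beta}=\sum_t\mu_tX_tX_t^\top .
\]
Since $\nabla_Y^2V_\kappa$ is a principal submatrix of $\nabla^2V_\kappa$, at most $n$ of the $\mu_t$ are positive. The corresponding matrices $X_t$ have at most $nk<q$ columns in total. On a nonzero vector orthogonal to all these columns, the quadratic form of $\sum_t\mu_tX_tX_t^\top$ is nonpositive. This contradicts positive definiteness. Hence the fiber contains points with $Yb\neq0$ arbitrarily close to $(0,A_*)$.
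\end{proof}

\section{Proof for Exactly Smoothed Networks}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
By Corollary~\ref{cor:last}, it suffices to show that the laws of the $z^i_{L-1}$ are linearly independent at every $\theta$. For $L=1$ they are distinct point masses, so assume that $L\geq2$.

Fix $\theta$ and an input $x$. We compare \eqref{eq:exact} with the network driven by noise alone:
\[
z_1^\circ=\relu(\sigma U_1\tilde x),\qquad z_l^\circ=\relu\big(\sigma U_l\,(z^\circ_{l-1},0)\big).
\]
Put $\Lambda=1+\sum_l\|U_l\|$. Below, $C$ and $C'$ denote positive constants that may depend on $\theta$, $x$, $\sigma$ and the architecture. We have $\|\tilde z_l\|\leq C\Lambda^l$ and $\|z_1-z_1^\circ\|\leq\|W_1\tilde x\|$. For $l\geq2$,
\[
\|z_l-z_l^\circ\|\leq\|W_l\|\,\|\tilde z_{l-1}\|+\sigma\|U_l\|\big(\|z_{l-1}-z^\circ_{l-1}\|+1\big).
\]
By induction, $\|z_l-z^\circ_l\|\leq C\Lambda^{l-1}$. Gaussian moment bounds then give
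\[
\big(\E\|z_{L-1}-z^\circ_{L-1}\|^p\big)^{1/p}\leq Cp^{(L-2)/2}\qquad(p\geq1).
\]
By rotational invariance, $\|z^\circ_{L-1}\|$ has the law of $\|\tilde x\|\,\Pi$, where
\[
\Pi=\prod_{l=1}^{L-1}\sigma\|\relu(u_l)\|
\]
and the $u_l\in\R^{m_l}$ have independent $\mathcal N(0,\frac12)$ entries. The law of $\Pi$ does not depend on $x$, and $(\E\,\Pi^p)^{1/p}\geq C'p^{(L-1)/2}$. By Minkowski's inequality,
\begin{equation}
\label{eq:moments}
\lim_{p\to\infty}\bigg(\frac{\E\|z^i_{L-1}\|^p}{\E\,\Pi^p}\bigg)^{1/p}=\|\tilde x_i\| .
\end{equation}

A nontrivial linear relation among the laws would give $\sum_is_i\,\E\|z^i_{L-1}\|^p=0$ for all $p$. Among the indices with $s_i\neq0$, take the one with the largest $\|x_i\|$. By \eqref{eq:moments}, its term dominates the others as $p\to\infty$, which is a contradiction.
\end{proof}

For part (b), we regard each layer as a Markov kernel acting on finite signed measures with finite first moment. These kernels preserve that class.

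\begin{lem}
\label{lem:transmit}
In the exact network, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $W_l$ is injective and $m_l>d_l$. Then the kernel from $z_{l-1}$ to $z_l$ sends nonzero signed measures to nonzero signed measures.
\item A nonzero jet at layer $l$, with $R$ the identity, is a finite signed measure with finite first moment. Its image under $\relu$ is nonzero.
\end{enumerate}
\end{lem}

\begin{proof}
Given $z_{l-1}=z$, the density of $\zeta_l$ is
\[
\big(\pi\sigma^2\|\tilde z\|^2\big)^{-m_l/2}e^{-\eta\cdot\eta},\qquad \eta=\frac{\zeta-W_l\tilde z}{\sigma\|\tilde z\|}.
\]
Each derivative of this density in $W_l$ is the density times a polynomial in $(\eta,\hat z)$. Hence a jet is a finite signed measure with finite first moment.

Since $\|\tilde z\|\geq1$, the density and each of these derivatives extend to entire functions of $\zeta$ that are bounded on compact sets uniformly in $z$. Their integrals against a finite signed measure in $z$ are therefore real analytic. A nonzero analytic density does not vanish identically on the open positive orthant. The map $\relu$ fixes this orthant pointwise and sends no other point into it. Thus a nonzero signed measure with analytic density has a nonzero image under $\relu$. This proves (b).

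For (a), it remains to show that a signed measure $\mu\neq0$ on $z_{l-1}$ induces a nonzero measure on $\zeta_l$. The Fourier transform of the induced measure is
\[
\xi\longmapsto\int\exp\Big(\mathrm{i}\,(W_l^\top\xi)\cdot\tilde z-\tfrac{\sigma^2}{4}\|\xi\|^2\|\tilde z\|^2\Big)\,d\mu(z).
\]
The map $W_l^\top$ is onto and has a nontrivial kernel. As $\xi$ ranges over the unit sphere, $W_l^\top\xi$ therefore covers a neighborhood of $0$. If the induced measure were zero, the Fourier transform of $e^{-\sigma^2\|\tilde z\|^2/4}\mu$ would vanish near $0$. That transform is entire, so we would have $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Let $Z$ be a nonempty relatively open subset of a fiber. We show, for $l=L-1,\dots,1$ in turn, that $Z$ contains a point where $W_l$ is injective. After each step we shrink $Z$ so that this holds throughout $Z$.

Suppose that $W_{l+1},\dots,W_{L-1}$ are injective on $Z$. Choose $\theta\in Z$ maximizing the rank of $W_l$, and suppose that $W_lb=0$ for some $b\neq0$. Put $k=d_l$ and $q=nd_l+1$, and let $R$ be the identity. Since
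\[
m_l-\operatorname{rank}W_l\geq(n+1)d_l-(d_l-1)=q,
\]
we can choose $P$ with columns orthogonal to the range of $W_l$.

We check the hypotheses of Proposition~\ref{prop:interior}. Condition (i) holds by the choice of $R$. By Lemma~\ref{lem:transmit}, a nonzero jet $T$ is carried to a nonzero signed measure $T'$ on $z_{L-1}$, and $T(G_v)=T'(e_v)$. Lemma~\ref{lem:neuron}(b) then gives (ii). The widths are increasing, so
\[
m_L\geq m_l^2\geq(n+1)^2d_l^2\geq n+N+(nd_l+1)d_l,
\]
which gives (iii).

We obtain a point of $Z$ whose $l$th weight matrix is $W_l+PY$, with $Yb\neq0$. By the choice of $P$, its kernel is $\ker W_l\cap\ker Y$, which is strictly smaller than $\ker W_l$. This contradicts the maximality of the rank and completes the induction.

Now $W_1,\dots,W_{L-1}$ are all injective on $Z$. By Lemma~\ref{lem:transmit}(a), every nonzero combination of the point masses at $x_1,\dots,x_N$ is carried to a nonzero measure on $z_{L-1}$. The laws of the $z^i_{L-1}$ are thus linearly independent, and Corollary~\ref{cor:last} gives a regular point in $Z$. The last sentence of the theorem follows from Lemma~\ref{lem:open}.
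\end{proof}

\section{Proof for Explicitly Smoothed Networks}
\label{app:explicit}

We use the rank bound of Barvinok and Pataki \cite{Bar,Pat}. If a system of $p$ linear equations in a symmetric matrix has a positive semidefinite solution, then it has one whose rank $k$ satisfies $k(k+1)\leq2p$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $Z$ be a nonempty relatively open subset of a fiber. A \emph{collision} is a triple $(l,i,i')$ with $l<L$, $i\neq i'$ and $z^i_l=z^{i'}_l$. A sufficiently small change of the weights creates no new collision. Choose a point of $Z$ with the fewest collisions, and shrink $Z$ around it. The set of collisions is then the same at all points of $Z$.

If this set is empty, the points $z^i_{L-1}$ are distinct, and Corollary~\ref{cor:last} gives a regular point in $Z$. We suppose that it is not empty and derive a contradiction.

Inputs that collide at one layer collide at all later ones. Let $l<L$ be the highest layer at which some pair collides for the first time. After relabeling,
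\[
z^1_{l-1}\neq z^2_{l-1},\qquad z^1_l=z^2_l .
\]
Since $\relu_\sigma$ is strictly increasing, we also have $\zeta^1_l=\zeta^2_l$. Equality of the $z^i_l$ partitions the inputs into classes. By the choice of $l$, equality of the $z^i_{L-1}$ gives the same classes.

\medskip
\emph{Choice of $R$ and $P$.} Write $\xi_i=\hat z^i_{l-1}$. The $N+1$ equations
\[
\xi_i^\top Q\xi_i=1\quad(1\leq i\leq N),\qquad (\xi_1-\xi_2)^\top Q(\xi_1-\xi_2)=\|\xi_1-\xi_2\|^2
\]
are solved by the identity matrix. Hence they have a solution $Q=R^\top R$, where $R$ has $k$ rows and $k(k+1)\leq2N+2$. Then $\|R\xi_i\|=1$ for all $i$, and $b=R(\xi_1-\xi_2)$ is nonzero.

Put $q=nk+1$. Since $k<2\sqrt N$, each of $m_1,\dots,m_{L-1}$ is at least $q$. Moreover,
\[
n+N+qk\leq2n+nk(k+1)\leq n(2N+4)\leq4cN^2\leq m_L .
\]
Let the columns of $P$ be the first $q$ coordinate vectors of $\R^{m_l}$. Conditions (i) and (iii) of Proposition~\ref{prop:interior} now hold. To obtain (ii), we change only weights above layer $l$.

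\medskip
\emph{Choice of the upper layers.} By Corollary~\ref{cor:last}, we can move within $Z$ so that the columns of $H$ indexed by one representative of each class are linearly independent. After a small change of $W_{l+1},\dots,W_{L-1}$, these columns remain independent, and columns in the same class remain equal. A small change of $A$ therefore restores $\Phi$. So all sufficiently small changes of $W_{l+1},\dots,W_{L-1}$ are available within $Z$.

Let $\Gamma$ be the map from $\zeta_l$ to $z_{L-1}$. The maps $z\mapsto\hat z$ and $\zeta\mapsto\relu_\sigma(\zeta)$ are immersions. Among matrices with at least $q$ rows, those that are injective on finitely many given $q$-dimensional subspaces are dense. Choosing $W_{l+1},\dots,W_{L-1}$ in turn, we can thus arrange that $D\Gamma(\zeta^i_l)$ is injective on the range of $P$ for every $i$.

We are still in $Z$, so $\Gamma$ separates the distinct points $\zeta^i_l$. It therefore embeds small neighborhoods of these points in the affine spaces $\zeta^i_l+\operatorname{range}P$ as disjoint submanifolds of $\R^{m_{L-1}}$.

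A jet $T$ is a finite combination of derivatives along the range of $P$ at the points $\zeta^i_l$. Suppose that $T(g)\neq0$. By the embedding property, there is a smooth function $\bar g$ on $\R^{m_{L-1}}$ with $\bar g\circ\Gamma=g$ near each $\zeta^i_l$ in its affine space. Hence the finitely supported distribution $T'(\varphi)=T(\varphi\circ\Gamma)$ is nonzero. Since $T(G_v)=T'(e_v)$, Lemma~\ref{lem:neuron}(b) gives (ii).

\medskip
\emph{Conclusion.} Proposition~\ref{prop:interior} gives a point of $Z$ at which
\[
\zeta^1_l-\zeta^2_l=PYb\neq0 .
\]
The collision $(l,1,2)$ is absent there, which contradicts the choice of $Z$. Hence the network is benign, and Lemma~\ref{lem:open} gives the statement about local minima.
\end{proof}

\section{Proofs of the Counterexamples}
\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Write $h=\relu_\sigma$ and $\hat x=(u,\sqrt{1-u^2})$, with $0<u<1$. The two networks differ by the nonzero factor $\|\tilde x\|$ in each output. This does not affect the argument, so we omit it.

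Fix $0<\rho_1<\dots<\rho_m$. We claim that the $3m+1$ functions
\begin{equation}
\label{eq:functions}
u,\qquad h(\rho_ju),\qquad u\,h'(\rho_ju),\qquad \sqrt{1-u^2}\,h'(\rho_ju)\qquad(1\leq j\leq m)
\end{equation}
are linearly independent on $(0,1)$. A relation has the form $F+\sqrt{1-u^2}\,G=0$, with entire functions
\[
F=\delta u+\sum_j\big(\alpha_jh(\rho_ju)+\beta_ju\,h'(\rho_ju)\big),\qquad G=\sum_j\gamma_jh'(\rho_ju).
\]
Comparing orders of vanishing at $u=1$ in $F^2=(1-u^2)G^2$ gives $F=G=0$. Next,
\[
G'=\sum_j\gamma_j\rho_jh''(\rho_ju),\qquad
F''=\sum_j\Big(\alpha_j\rho_j^2+2\beta_j\rho_j\big(1-\rho_j^2u^2/\sigma^2\big)\Big)h''(\rho_ju).
\]
The Gaussians $h''(\rho_ju)$ decay at different rates, so they are linearly independent over the polynomials. Hence all $\gamma_j$, $\beta_j$ and $\alpha_j$ vanish, and then $\delta=0$. This proves the claim.

Choose $N=3m+1$ points of $(0,1)$ on which the functions \eqref{eq:functions} remain independent. The corresponding inputs are positive, so their norms are distinct. Define $\theta$ by $v_j=(\rho_j,0)$ and by nonzero $a_j$ with $\sum_ja_j\rho_j=0$. Then $D\Phi(\theta)$ is injective. Its range does not contain the vector $w$ of values of $h(-\rho_1u)=h(\rho_1u)-\rho_1u$.

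Take the labels $y=\Phi(\theta)+\varepsilon w$, with $\varepsilon>0$ small. Since $h(t)-h(-t)=t$, they are fitted exactly by replacing every $v_j$ with $-v_j$ and adding $\varepsilon$ to $a_1$.

On a small closed ball around $\theta$, we have $\|\Phi(\theta')-\Phi(\theta)\|\geq C\|\theta'-\theta\|$ for some $C>0$. A minimizer $\theta_\varepsilon$ of the loss on this ball therefore satisfies $\|\theta_\varepsilon-\theta\|=O(\varepsilon)$. For small $\varepsilon$ it is interior, and so it is a local minimum. The vector $\Phi(\theta_\varepsilon)-\Phi(\theta)$ is within $O(\varepsilon^2)$ of the range of $D\Phi(\theta)$, so it differs from $\varepsilon w$. The loss at $\theta_\varepsilon$ is thus positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:activation}]
Let $v_0=(1,0,0)$. For $\xi$ in the open upper hemisphere of $\R^3$, write $t=\xi_1$. Consider the linear span of the triples
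\[
\big(h(t),\ h'(t)\xi,\ h''(t)\xi\xi^\top\big).
\]
We claim that it contains $(0,0,S)$ for some positive definite $S$.

Otherwise, by separation, some positive semidefinite $Q\neq0$ is orthogonal to every $S$ for which $(0,0,S)$ lies in the span. On the span, pairing with $Q$ is then a linear function of the first two components. Thus, for some $b\in\R^3$ and $\gamma\in\R$,
\[
h''(t)\,\xi^\top Q\xi+h'(t)\,b\cdot\xi+\gamma h(t)=0
\]
on the hemisphere. By analyticity this holds on the whole sphere. Averaging over rotations about $v_0$ gives
\[
\Big(Q_{11}t^2+\tfrac12(Q_{22}+Q_{33})(1-t^2)\Big)h''+b_1th'+\gamma h=0 .
\]
This relation is nontrivial because $Q$ has positive trace. It contradicts the hypothesis, and the claim follows.

Hence there are finitely many inputs $x_i$ and numbers $s_i$ such that $\psi(v)=\sum_is_ih(v\cdot\hat x_i)$ has a strict local minimum at $v_0$, with $\psi(v_0)=0$. Take the labels $y_i=h(v_0\cdot\hat x_i)-s_i$. Define $\theta$ by $v_j=v_0$ and $a_j=1/m_1$ for all $j$. Its residual is $s$. By convexity, the loss at a nearby $\theta'$ exceeds the loss at $\theta$ by at least
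\[
s\cdot\big(\Phi(\theta')-\Phi(\theta)\big)=\sum_ja_j'\psi(v_j')\geq0 .
\]
So $\theta$ is a local minimum.

The first neuron alone can produce the same outputs. Adding a second neuron with $\psi(v_2)>0$ and a small negative $a_2$ then lowers the loss. Hence $\theta$ is spurious.

It remains to check the examples. A linear dependence among $h$, $th'$, $h''$ and $t^2h''$ is a linear differential equation with at most two singular points in the complex plane. For softplus, sigmoid, $\tanh$ and SiLU, the derivative $h'$ is meromorphic with infinitely many poles, so no such equation holds.

For GELU, $h(t)=tF(t)$, where $F$ is the standard normal distribution function. The relation $(\alpha+\beta t^2)h''+\gamma th'+\delta h=0$ becomes
\[
\big((\alpha+\beta t^2)(2-t^2)+\gamma t^2\big)F'(t)+(\gamma+\delta)\,tF(t)=0 .
\]
Letting $t\to\infty$ gives $\gamma+\delta=0$. The polynomial factor must then vanish, which forces $\alpha=\beta=\gamma=\delta=0$.
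\end{proof}

\end{document}
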